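\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\methodname}{\textsc{dynaSAGA}}
\newcommand{\x}{{\bm{x}}}
\newcommand{\w}{{\bm{w}}}
\newcommand{\mem}{{\bm{a}}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\bound}{\mathcal{H}}
\newcommand{\fclass}{\mathcal{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\U}{\mathbf{U}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Two Passes, One Sum -- A Short Proof for\\ Learning with Adaptive Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An iterative learner can save work by beginning with a few examples and admitting the others gradually. Daneshmand, Lucchi and Hofmann showed that, under a per-step contraction assumption, admitting one example every two steps attains the statistical accuracy of $n$ examples after $2n$ steps. We derive their theorem from a single telescoping inequality, by measuring all training losses against one fixed level. The proof uses no auxiliary lemma, removes a side condition on the starting point, and improves the transient term by a factor of the condition number. We also give a short proof that this schedule asymptotically minimizes their bound.
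\end{abstract}

\section{Introduction}

A training set determines the expected risk only up to a statistical error, and there is little reason to optimize beyond that error. The standard guarantee for a variance-reduced method such as SAGA \citep{defazio} gets there in order $n\log n$ steps on $n$ examples. \citet{dlh}, henceforth DLH, removed the logarithm by letting the sample grow during optimization. Their analysis follows the distance to an optimal value that changes with every new example. In this paper we hold the reference value fixed, and the analysis reduces to one sum.

\subsection{Empirical Risk Minimization}

Let $\x_1,\x_2,\dots$ be i.i.d.\ examples, and let $f_\x(\w)$ be the loss of a parameter $\w\in\fclass\subseteq\mathbb{R}^d$ on $\x$. The expected risk and the empirical risk of the first $m$ examples are
\begin{align*}
\risk(\w):=\E f_\x(\w),\qquad \risk_m(\w):=\frac1m\sum_{i=1}^m f_{\x_i}(\w).
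\end{align*}
Their minima over $\fclass$ are written $\risk^*$ and $\risk_m^*$. Below, $\E$ averages over both the data and the randomness of the algorithm.

\subsection{Generalization Bounds}

As in DLH, statistical accuracy is described by an assumed uniform bound
\begin{align}\label{eq:uniform}
\E\sup_{\w\in\fclass}|\risk(\w)-\risk_m(\w)|\le \bound(m):=Dm^{-\alpha}\quad(m\ge1),\qquad 0<\alpha\le1.
\end{align}
The aim is to bring the suboptimality on $\risk_n$ down to the order of $\bound(n)$.

\subsection{Contributions}

The main result of DLH (their Proposition~4 with Lemma~5) bounds the expected suboptimality after $2n$ steps by
\begin{align}\label{eq:dlh}
\bound(n)+\frac{\xi}{2}\Big(\frac{\kappa}{n}\Big)^2,\qquad \xi:=4\kappa\Delta,\qquad \Delta:=\risk(\w^0)-\risk^*,
\end{align}
where $\kappa\ge1$ is the condition number and $\w^0$ the starting point. Theorem~\ref{thm:main} proves a sharper bound directly from their assumptions. Its three-paragraph proof depends on no other result, here or elsewhere.

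The remaining statements are complements. We recover the switching bound and the one-pass bound of DLH. We show asymptotic optimality of their schedule using $z\ge1+\log z$ in place of a KKT analysis. The appendix also examines how their contraction assumption relates to the actual SAGA update.

\section{Related Work}

The closest argument is the original one. DLH bound the cost of switching to a larger sample (Theorem~3 and Lemma~10) and define a two-parameter dynamic program $\U(t,n)$ over schedules. One induction connects $\U$ to the iterates (Proposition~4), and a second verifies Eq.~\eqref{eq:dlh} (Lemma~5). The initial value of $\U$ comes from a separate high-probability estimate (Lemma~8). That estimate uses strong convexity and further generalization bounds, and it requires $\Delta$ to exceed a multiple of the statistical accuracy. We dispense with the dynamic program, the two inductions and this estimate. We keep two observations from the proof of their Theorem~3: an unseen example has expected loss $\risk(\w)$, and $\E\risk_m^*$ is nondecreasing in $m$. The latter is classical in stochastic programming \citep{mak}. Quadratic weights are a standard way to make a recursion telescope; see \citet{lacoste} for SGD.

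The switching-cost analysis was carried over to online resource allocation by \citet{chen}, and \citet{strsaga} give a $(1+o(1))\bound(n)$ bound for a streaming variant. Another line of work enlarges the sample geometrically and solves each stage approximately \citep{mokhtari,derezinski}. It concerns different schedules and does not yield the $2n$-step bound. Recent simplified analyses of SAGA \citep{zhu,lei} treat a fixed sample. We are not aware of an earlier simplification of the proof of Eq.~\eqref{eq:dlh}.

\section{Methodology}

\subsection{Setting and Assumptions}
\label{sec:setting}

A schedule is a nondecreasing sequence of sample sizes $M(t)\ge\kappa$. The optimizer starts from a fixed $\w^0\in\fclass$. It computes $\w^t\in\fclass$ from $\x_1,\dots,\x_{M(t)}$ and from internal randomness that is independent of the data. We assume that a step on $m=M(t)$ examples satisfies
\begin{align}\label{eq:contract}
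\E\big[\risk_m(\w^t)-\risk_m^*\big]\le\Big(1-\frac1m\Big)\,\E\big[\risk_m(\w^{t-1})-\risk_m^*\big].
\end{align}
This is the hypothesis of DLH (their Eq.~(7), in their regime $m\ge\kappa$), which we need only on average. Their losses are convex and $L$-smooth, their empirical risks are $\mu$-strongly convex, and $\kappa=L/\mu$. These properties motivate Eq.~\eqref{eq:contract}, but our main proof does not use them.

DLH note that their hypothesis is stronger than the known guarantee for SAGA. Appendix~\ref{app:saga} shows that it cannot be deleted from their theorem. It also shows that the same sum handles the SAGA update without this hypothesis, given decreasing step sizes and a larger initial sample, at an extra cost of $O(1/n)$.

\subsection{A Fixed Reference Level}

On average, a smaller sample can be fitted at least as well as a larger one. Hence a step that contracts towards the current optimum also contracts towards $\E\risk_n^*$, the expected \emph{final} optimum. We make this number the origin of the loss scale and follow only the expected training loss. Two steps on $m+1$ examples then contribute the factor $m^2/(m+1)^2$, which suggests weighting the loss by $m^2$.

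\section{Algorithms \& Analysis}

\subsection{Sample Schedule}

For an integer $k\ge\kappa$, the \textsc{Linear} schedule is
\begin{align*}
M(t)=\max\{k,\lceil t/2\rceil\}.
\end{align*}
It spends $2k$ steps on the first $k$ examples and two steps on each later sample size. DLH use the initial size $\kappa$ in their text and $2\kappa$ in their displayed formula. After rounding up, both lie in the range $\kappa\le k\le3\kappa$.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Under Eqs.~\eqref{eq:uniform} and~\eqref{eq:contract}, the \textsc{Linear} schedule satisfies, for every $n\ge k$,
\begin{align*}
\E\big[\risk_n(\w^{2n})-\risk_n^*\big]\le\epsilon(n):=\frac{\bound(n)}{2-\alpha}+\Delta\Big(\frac{k}{en}\Big)^2.
\end{align*}
\end{theorem}

\begin{proof}
Subtracting one constant from all losses affects neither the assumptions nor the claim, so let $\E\risk_n^*=0$. Then $\E\risk_m^*\le0$ for $m\le n$, because $\risk_n$ is the average of the empirical risks of all $m$-point subsamples, and the minimum of an average is at least the average of the minima. For a step on $m\le n$ examples, Eq.~\eqref{eq:contract} therefore gives
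\begin{align}\label{eq:step}
\E\risk_m(\w^t)\le\Big(1-\frac1m\Big)\E\risk_m(\w^{t-1}).
\end{align}

Put $r_m:=\E\risk_m(\w^{2m})$ and let $k\le m<n$. The example $\x_{m+1}$ is independent of $\w^{2m}$, so its expected loss there is $\E\risk(\w^{2m})\le r_m+\bound(m)$. Averaging this with the $m$ old losses and applying Eq.~\eqref{eq:step} twice, we get
\begin{align}\label{eq:telescope}
(m+1)^2r_{m+1}\le m^2\Big(r_m+\frac{\bound(m)}{m+1}\Big)\le m^2r_m+m\bound(m).
\end{align}

By Eq.~\eqref{eq:uniform}, $\risk^*\le\E\risk_n^*+\bound(n)=\bound(n)$. Thus $\E\risk_k(\w^0)=\risk(\w^0)\le\Delta+\bound(n)$, and the first $2k$ steps give $r_k\le e^{-2}(\Delta+\bound(n))$. Summing Eq.~\eqref{eq:telescope},
\begin{align*}
n^2r_n-\frac{k^2\Delta}{e^2}\le\frac{k^2\bound(n)}{e^2}+\sum_{m=k}^{n-1}m\bound(m)\le\int_0^n u\bound(u)\,du=\frac{n^2\bound(n)}{2-\alpha},
\end{align*}
since $\bound(u)\ge\bound(n)$ on $(0,k]$ and $u\bound(u)$ is nondecreasing.
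\end{proof}

For $k\le3\kappa$ we have $k^2/e^2\le2\kappa^2$, and so
\begin{align*}
\epsilon(n)\le\bound(n)+2\Delta\Big(\frac\kappa n\Big)^2=\bound(n)+\frac1\kappa\cdot\frac\xi2\Big(\frac\kappa n\Big)^2.
\end{align*}
This proves Eq.~\eqref{eq:dlh} with a factor $\kappa$ to spare in the second term. No exceptional event and no lower bound on $\Delta$ are involved.

DLH phrase their Lemma~5 in terms of $\U$, and the same sum proves that form too. By the definition of $\U$, the numbers $\U(2m,m)$ obey Eq.~\eqref{eq:telescope}. For $k=\lceil\kappa\rceil$ they start from $k^2\U(2k,k)\le\xi k^2(1-1/k)^{2k}\le\xi(k-1)^2/4\le\xi\kappa^2/4$.

The guarantee extends to examples that the optimizer has not yet seen.

\begin{corollary}\label{cor:unseen}
In the setting of Theorem~\ref{thm:main}, for every $N\ge n$,
\begin{align*}
\E\big[\risk_N(\w^{2n})-\risk_N^*\big]\le\epsilon(n)+\frac{N-n}{N}\bound(n),\qquad
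\E\risk(\w^{2n})-\risk^*\le\epsilon(n)+\bound(n).
\end{align*}
\end{corollary}

\begin{proof}
At $\w=\w^{2n}$, each unseen example has expected loss $\E\risk(\w)\le\E\risk_n(\w)+\bound(n)$. Such examples have total weight $(N-n)/N$ in $\risk_N$. Finally, $\E\risk_n^*\le\E\risk_N^*\le\risk^*$.
\end{proof}

This argument applies to any $\w$ computed from the first $n$ examples, which gives Theorem~3 of DLH. For $N=2n$ and $k\le3\kappa$, the first bound is at most $3\cdot2^{\alpha-1}\bound(N)+2\xi(\kappa/N)^2$, their one-pass result (Corollary~6).

Could another schedule give a better bound? Following DLH, let $\bound(m)=D/m$ and spend $t_i\ge0$ steps on sample size $i$, for $k\le i\le N$. Admitting the $m$-th example costs $\bound(m-1)/m$, and all later steps damp this cost. From an initial error bound $\xi$ one arrives at
\begin{align*}
A:=\xi P_k+\sum_{m=k+1}^N\frac{D\,P_m}{m(m-1)},\qquad P_m:=\prod_{i=m}^N\Big(1-\frac1i\Big)^{t_i}.
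\end{align*}
DLH argue from the KKT conditions that the minimizer of $A$ has $t_i\simeq2$ on the large sample sizes it uses. We bound the minimum value instead.

\begin{proposition}\label{prop:optimal}
Let $k\le n\le N$. Every schedule with $\sum_i t_i=2n$ has
\begin{align*}
A\ge\frac{2D}n-\frac DN-\frac{Dk}{n^2}\Big(3+2\log\frac nk\Big),
\end{align*}
while the first $2n$ steps of \textsc{Linear} give $A\le\frac{2D}n-\frac DN+\xi\big(\frac{k}{en}\big)^2$.
\end{proposition}

The proof is in Appendix~\ref{app:optimal}. For fixed $k$, $D$ and $\xi$, \textsc{Linear} thus minimizes $A$ up to a factor $1+O(\log n/n)$, for all target sizes $N\ge n$ at once. As in DLH, optimality refers to this upper bound on the error.

\section{Conclusion}

Once the training loss is measured from the expected final optimum and weighted by the squared sample size, one new example and two steps raise it by at most $m\bound(m)$. The two-pass theorem is the sum of these increments. Errors in the individual steps can be added to the same sum, as we do for SAGA in the appendix.

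\appendix
\section{Appendix}

Nothing below is used in the proof of Theorem~\ref{thm:main}.

\subsection{Optimality of the Schedule}
\label{app:optimal}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
For $i>k$ we have $\log(1-1/i)\ge-1/(i-1)\ge-1/(i-k)$, so
\begin{align*}
\sum_{m=k+1}^N\log P_m=\sum_{i=k+1}^N(i-k)\,t_i\log\Big(1-\frac1i\Big)\ge-2n.
\end{align*}
Let $c_m:=n^2/(m(m-1))$. The inequality $z\ge1+\log z$ gives $c_mP_m\ge1+\log c_m+\log P_m$, which we use for $m\le n$. For $m>n$ we have $c_m\le1$ and $P_m\le1$, so it gives $c_mP_m\ge c_m+\log P_m$. Adding up,
\begin{align*}
\frac{n^2A}{D}\ge(n-k)+\sum_{m=k+1}^n\log c_m+\Big(n-\frac{n^2}N\Big)-2n.
\end{align*}
The trapezoid rule overestimates the integral of a convex function, so the remaining sum is at least $2\int_k^n\log(n/u)\,du=2(n-k)-2k\log(n/k)$. This proves the lower bound.

For \textsc{Linear}, $P_k\le(k/(en))^2$. For $k<m\le n$ we have $P_m=(m-1)^2/n^2$, and these terms contribute at most $D/n$ to $A$. For $m>n$ we have $P_m=1$, and these terms contribute $D/n-D/N$.
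\end{proof}

\subsection{The Contraction Assumption and SAGA}
\label{app:saga}

Let $\fclass=\mathbb{R}^d$. The algorithm \methodname{} of DLH stores vectors $\mem_i$, initially $\nabla f_{\x_i}(\w^0)$. At step $t$, with $m=M(t)$, it draws $i$ uniformly from $\{1,\dots,m\}$, sets
\begin{align*}
\w^t=\w^{t-1}-\eta_t\Big(\nabla f_{\x_i}(\w^{t-1})-\mem_i+\frac1m\sum_{j=1}^m\mem_j\Big),
\end{align*}
and overwrites $\mem_i$ with $\nabla f_{\x_i}(\w^{t-1})$. The bracket has conditional mean $\nabla\risk_m(\w^{t-1})$. We use the \textsc{Linear} schedule throughout.

Under this schedule about a third of the stored vectors still have their initial value. For a constant step size, including the choice $1/(4L)$ in the pseudocode of DLH, this can prevent convergence.

\begin{proposition}\label{prop:counter}
Let $d=1$, $f_\x(w)=w^2/2$ for all $\x$, $w^0=1$ and $\eta_t=\eta\in(0,1]$. Then Eq.~\eqref{eq:uniform} holds and $L=\mu=1$, but \methodname{} has
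$\liminf_{n\to\infty}\E[\risk_n(w^{2n})-\risk_n^*]\ge2\eta^2/45$.
\end{proposition}

\begin{proof}
Let $a=(a_1,\dots,a_n)$ be the stored values just before step $2n$, and let $V(a)$ be their empirical variance. The conditional variance of $w^{2n}$ is $\eta^2V(a)$. As $V$ is convex, $\E[(w^{2n})^2]\ge\eta^2V(\E a)$.

Unbiasedness gives $\E w^t=(1-\eta)^t$. If index $i$ was last drawn at step $s$, an event independent of $w^{s-1}$, then $a_i=w^{s-1}$. If it was never drawn, then $a_i=1$. In particular, $\E a_i\in[0,1]$ for all $i$. An index $i>k$ becomes available at step $2i-1$ and remains undrawn before step $2n$ with probability $(i-1)^2/(n(n-1))$. Hence
\begin{align*}
0\le\E a_i-\frac{(i-1)^2}{n(n-1)}\le(1-\eta)^{2i-2}\qquad(k<i\le n).
\end{align*}
It follows that $V(\E a)\to\int_0^1u^4\,du-\big(\int_0^1u^2\,du\big)^2=4/45$.
\end{proof}

Thus Eq.~\eqref{eq:dlh} can fail if the contraction assumption is omitted. With step sizes of order $1/(\mu m)$, the order used in the experiments of DLH, the assumption holds up to an error that our sum absorbs. We use the usual descent estimate for SGD \citep{bottou}, the self-bounding property of smooth losses \citep{srebro}, and the average loss at the stored points, as in \citet{defazio}.

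\begin{proposition}\label{prop:saga}
Assume Eq.~\eqref{eq:uniform}, but not Eq.~\eqref{eq:contract}. Let every $f_\x$ have an $L$-Lipschitz gradient, and let $\risk_m$ be $\mu$-strongly convex for $m\ge k$. If $k\ge8\kappa^2$ and $\eta_t=1/(\mu M(t))$, then for all $n\ge k$ \methodname{} satisfies
\begin{align*}
\E\big[\risk_n(\w^{2n})-\risk_n^*\big]\le\epsilon(n)+\frac{8\kappa^2(\Delta+4D)}{n}.
\end{align*}
\end{proposition}

\begin{proof}
Put $K:=\Delta+4D$ and $B:=4\kappa^2K$. It suffices to show that every step, with $m=M(t)$, satisfies
\begin{align}\label{eq:slack}
\E\big[\risk_m(\w^t)-\risk_m^*\big]\le\Big(1-\frac1m\Big)\E\big[\risk_m(\w^{t-1})-\risk_m^*\big]+\frac{B}{m^2}.
\end{align}
Indeed, in the proof of Theorem~\ref{thm:main} the extra term adds at most $2kB$ to the bound on $k^2r_k$ and at most $2B$ to each instance of Eq.~\eqref{eq:telescope}. It therefore adds at most $2B/n$ to the bound on $r_n$.

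To prove Eq.~\eqref{eq:slack}, replace $f_\x$ by $f_\x-\inf f_\x$. By Eq.~\eqref{eq:uniform} with $m=1$, the infimum is integrable and has mean at least $\risk^*-D$. The replacement preserves the iterates and shifts all expected losses equally, so admitting example $m+1$ still raises the expected training loss by at most $\bound(m)/(m+1)\le D/m$. Now $f_\x\ge0$ and $\E\risk_m^*\le\risk^*\le D$. Smoothness and $f_\x(\w-\nabla f_\x(\w)/L)\ge0$ give $\|\nabla f_\x(\w)\|^2\le2Lf_\x(\w)$.

Let $\ell_t:=\E\risk_{M(t)}(\w^{t-1})$. We show $\ell_t\le K$ by induction and obtain Eq.~\eqref{eq:slack} along the way. First, $\ell_1=\risk(\w^0)\le\Delta+D$. Suppose that $\ell_1,\dots,\ell_t\le K$, and let $m=M(t)$.

Write $\mem_j=\nabla f_{\x_j}(\bm\phi_j)$, where $\bm\phi_j$ is the point at which this gradient was computed. Let $q$ be the expected average of $f_{\x_j}(\bm\phi_j)$ over the current sample. Initially $q=\ell_1$. Step $s$ replaces $q$ by a convex combination of $q$ and $\ell_s$, and a new example replaces it by a convex combination of $q$ and $\ell_1$. So $q\le K$ before step $t$, and the expected conditional variance of the update direction is at most
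\begin{align*}
\E\|\nabla f_{\x_i}(\w^{t-1})-\mem_i\|^2\le4L\ell_t+4Lq\le8LK.
\end{align*}
Since $\eta_t\le1/L$, smoothness and unbiasedness yield
\begin{align*}
\E\risk_m(\w^t)\le\ell_t-\frac{\eta_t}2\,\E\|\nabla\risk_m(\w^{t-1})\|^2+4L^2\eta_t^2K.
\end{align*}
Strong convexity gives $\|\nabla\risk_m\|^2\ge2\mu(\risk_m-\risk_m^*)$, and Eq.~\eqref{eq:slack} follows for step $t$. Finally, $m\ge8\kappa^2$ implies $B/m^2\le K/(2m)$. Allowing for one new example and using $K\ge4D$,
\begin{equation*}
\ell_{t+1}\le\Big(1-\frac1m\Big)K+\frac Dm+\frac K{2m}+\frac Dm\le K.\qedhere
\end{equation*}
\end{proof}

For fixed $k$ and problem constants, this bound is $O(\bound(n))$. If $\alpha<1$, it is below $\bound(n)$ for all sufficiently large $n$.

\end{document}
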